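\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\z}{\bm{z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\eps}{\varepsilon}

\title{\bf\Large On predictive consistency under unidentified transformation models: a threshold at one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a transformation model with unknown error distribution, the transformation can be raised to any power without changing the likelihood. Predictions do not depend on this power, so leaving it unidentified appears harmless. We show that it can make the posterior predictive distribution (PPD) inconsistent. We give the transformation a gamma process prior, or an I-spline prior with a knot at every observation, and give the error a Weibull mixture prior. With the error distribution fixed at the truth, the posterior is consistent. With exponential hyperpriors on the Weibull parameters and a flat prior on the regression coefficients, it is consistent if and only if the gamma shape at the origin is at least $1/2$. At and above this threshold it contracts at the root-$n$ rate up to logarithms. Below it, for all values of the other hyperparameters, the PPD permanently places a positive fraction of future responses at infinity. For vague gamma processes this fraction is at least about $1/e$ at the baseline covariate.
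\end{abstract}

\section{Introduction}

Consider the linear transformation model (Cuzick, 1988) in multiplicative form,
\begin{align}\label{model}
H(y)=\xi\exp(\bb^\T\z),
\end{align}
where the response $y$ has been mapped into an interval $(0,\tau)$, $\z\in\mathbb R^p$ is the covariate, $H$ is increasing, and the error $\xi>0$ is independent of $\z$. For any $c_1,c>0$, the triplet $(c_1H^c,c\bb,c_1\xi^c)$ describes the same data as $(H,\bb,\xi)$. This redundancy has been handled in two ways.

i) It can be \textit{removed}, by specifying the error distribution or by normalization (Horowitz, 1996; Mallick and Walker, 2003). An exponential error gives the Cox model, for which the gamma process is the classical prior (Kalbfleisch, 1978) and a Bernstein--von Mises theorem is available (Kim, 2006).

ii) It can be \textit{retained}, with only identified quantities being reported (Gelfand and Sahu, 1999). Zhong, Yang, Shen, Li and Liu (2024) take this route to the posterior predictive distribution (PPD). They model $\xi$ by a Weibull mixture and $H$ by quantile-knot I-splines with $H(0)=0$. Their theory links the spline prior to a gamma process, applies Kim's theorem with the error distribution held fixed, and then averages over the equivalent error distributions. They also ask how informative the prior must be for Markov chain Monte Carlo (MCMC) to mix.

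We ask a question that comes before mixing: \textit{if the posterior could be sampled exactly, would the PPD still be consistent once the unidentified parameters are set free?} It need not be. The likelihood is flat in $c$, and the prior can use this freedom to drive $c$ to the order of $n$. There the prior has as much weight as the whole sample, and it distorts the identified quantities. A sufficiently informative prior prevents this, and we determine exactly how much information is required.

The closest earlier results concern Dirichlet processes. Diaconis and Freedman (1986) found inconsistent location estimates, and Kim and Lee (2001) found inconsistent neutral-to-the-right priors, although the gamma process is among their consistent examples. Most recently, Linero (2026), extending an example of Ferguson, Phadia and Tiwari (1992), showed that a hyperprior with exponential or heavier tails on the Dirichlet concentration causes inconsistency, since the absence of ties pushes the concentration to order $n$ or beyond. Our mechanism shares this escape of a parameter, and our tail conditions parallel his. Here, however, the concentration is fixed and the escaping parameter is unidentified. The failure also occurs for splines, which never produce ties.

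This article makes three contributions.
\begin{itemize}
\item We prove that freeing the unidentified parameters turns a consistent posterior (Theorem~\ref{t:known}) into one with an inconsistent PPD (Theorem~\ref{t:bad}). This happens at every truth satisfying our conditions, and the error is large for vague priors (Theorem~\ref{t:vague}).
\item We locate the exact threshold for consistency (Corollary~\ref{c:half}). It involves only the gamma shape at the origin.
\item At and above the threshold we obtain a nearly root-$n$ contraction rate, with no smoothness condition on the true transformation (Theorem~\ref{t:good}). We know of no earlier rate for a gamma process prior with an unknown error mixture.
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{s:model} sets out the model and priors. Section~\ref{s:main} gives the main results, and Section~\ref{s:disc} discusses their scope. All proofs are in the \textit{Supplement}.

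\section{Working model and nonparametric priors}\label{s:model}

\subsection{Weibull mixture errors}

Put $h=\log H$, and let $F$ be the distribution function of $\log\xi$. We read \eqref{model} as
\[
\Pr(y\le s\mid \z)=F\{h(s)-\bb^\T\z\},\qquad 0\le s\le\tau,
\]
which also makes sense when $H$ has jumps. The PPD $F_{y^*|\z^*}(s|\D)$ is the posterior mean of this probability at $\z=\z^*$, given $\D=\{y_i,\z_i\}_{i=1}^n$. The endpoint $\tau$ represents $+\infty$ on the original scale, so $1-F_{y^*|\z^*}(\tau|\D)$ is the \textit{predictive mass at infinity}. In survival terms it is a predicted cure fraction.

The error $\xi$ is a mixture of a fixed number $L\ge1$ of Weibull laws with weights $p_l$, scales $\psi_l=e^{\mu_l}$ and shapes $\nu_l$. Thus $F$ has density
\begin{align}\label{mix}
f(x)=\sum_{l=1}^Lp_l\,\nu_l\,g\{\nu_l(x-\mu_l)\},\qquad g(x)=\exp(x-e^x).
\end{align}
A priori, $\psi_l\sim\mathrm{Exp}(\zeta)$, each $\nu_l$ has density $\pi_\nu$, and $\bb$ has density $\pi(\bb)$. The weight vector $\bm p$ has a positive continuous density on the open simplex, as under truncated stick-breaking. These parameters and $H$ are independent.

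\subsection{Two priors for the transformation}

Both priors have a rate $\eta>0$ and a \textit{shape at the origin} $a_0\ge0$.

\medskip\noindent\textbf{(GP) Gamma process.} Let $A$ be continuous and strictly increasing on $[0,\tau]$, with $A(0)=a_0$ and $A(\tau)=a_0+a$. The process $H$ has independent increments and $H(s)\sim\mathrm{Gamma}\{A(s),\eta\}$. The usual choice $H(0)=0$ corresponds to $a_0=0$. We use the standard version of the posterior, given explicitly in Lemma~\ref{l:rep}.

\medskip\noindent\textbf{(IS) I-splines with a knot at every observation.} Rescale $[0,\tau]$ by an increasing bijection that sends the $i$th order statistic to $i\tau/(n+1)$. On this grid, let $B_0,\dots,B_{n+1}$ be the integrals of the hat functions, normalized to rise from $0$ to $1$. These are the quadratic I-splines (Ramsay, 1988). For $a>0$ set $H=\sum_j\alpha_jB_j$, with independent coefficients
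\[
\alpha_0\sim\mathrm{Gamma}(a_0+a/n,\eta),\qquad \alpha_j\sim\mathrm{Gamma}(a/n,\eta)\quad(j\ge1).
\]
Here $H(0)=0$ for every $a_0$, and the likelihood is an ordinary product of densities.

\subsection{Conditions and properness}

The following conditions are in force throughout.\\
(A1) The data are i.i.d.\ from \eqref{model} with parameters $(H_0,\bb_0,F_0)$. The function $H_0$ is an increasing bijection from $(0,\tau)$ to $(0,\infty)$, and $f_0$ has the form \eqref{mix}.\\
(A2) The covariate is bounded, $\E\z\z^\T$ is nonsingular, and its law $P_{\z}$ is a finite mixture of log-concave laws, possibly degenerate.\\
(A3) The prior $\pi(\bb)$ is positive, continuous and bounded, and may be improper. The density $\pi_\nu$ is positive and continuous on $(0,\infty)$ and has a finite exponential moment.\\
(A4) Under (GP), $\E|\log A(y)|<\infty$.

Condition (A2) allows categorical, uniform and truncated normal covariates and their combinations. Condition (A4) is automatic if $a_0>0$. By (A1), the true mass at infinity is zero. We write \textit{w.h.p.} for ``with probability tending to one under the true law $P_0$''.

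\begin{proposition}\label{p:proper}
Under either prior, the posterior is proper w.h.p.
\end{proposition}

\section{Predictive consistency and prior informativeness}\label{s:main}

For $\theta=(H,\bb,F)$ we use the Kolmogorov distance to the truth,
\[
d_K(\theta)=\sup_{s,B}\Big|\int_B\big[F\{h(s)-\bb^\T\z\}-F_0\{h_0(s)-\bb_0^\T\z\}\big]\,dP_{\z}\Big|,
\]
where $s\in[0,\tau]$ and $B$ ranges over boxes. It depends only on identified quantities. The posterior is \textit{consistent} if $\Pi(d_K>\eps|\D)\to0$ in probability for every $\eps>0$.

\begin{remark}
Consistency implies that the PPD at $\z^*$ converges uniformly in $s$, provided every closed axis-parallel cube with vertex $\z^*$ has positive $P_{\z}$-mass. This covers atoms and interior points of the support. Indeed, among the $2^p$ such cubes of side $\eps$, one has $\bb^\T(\z-\z^*)\le0$ throughout and one has the opposite sign. By monotonicity, the error at $\z^*$ is at most $C\eps+d_K/\min P_{\z}(\mathrm{cube})$.
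\end{remark}

\subsection{Preliminary: the power held in place}

Replacing $H$ by $H^c$ replaces each $\nu_l$ by $\nu_l/c$. Our first result says that both priors work when very large $c$ is excluded.

\begin{theorem}[Consistency]\label{t:known}
Take either prior, with any $a_0\ge0$. The posterior is consistent if $F$ is fixed at $F_0$. It is also consistent with $F$ unknown if $x\log\Pi(\nu_1\le x)\to-\infty$ as $x\downarrow0$.
\end{theorem}

\subsection{The power set free}

Exponential, gamma and inverse Gaussian hyperpriors all violate the last condition. The next theorem shows that the condition is essentially necessary.

\begin{theorem}[Inconsistent prediction]\label{t:bad}
Suppose that one of the following holds.
\begin{itemize}
\item[(i)] The prior is (GP) or (IS) with $a_0<1/2$. For some $C$, we have $\pi(\bb)\ge e^{-C(1+\|\bb\|)}$ for all $\bb$, and $\pi_\nu(x)\ge e^{-C/x}$ for $x\le1$.
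\item[(ii)] The prior is (GP) with $a_0=0$, $\pi_\nu$ is exponential, and $f_0$ has fewer than $L$ components.
\end{itemize}
Then for every $\z^*$ there is $\delta>0$ such that
\[
1-F_{y^*|\z^*}(\tau|\D)\ge\delta\quad\text{w.h.p.}
\]
Moreover, $\Pi\{d_K\ge\delta,\ \min_l\nu_l\le1/(\delta n)\mid\D\}\to1$ in probability.
\end{theorem}

Case (i) includes the flat prior for $\bb$. Case (ii) allows every prior in (A3), so a Gaussian prior is no protection when the mixture has a spare component.

The contrast with Theorem~\ref{t:known} is clearest when $L=1$. The model is then the Cox model with cumulative baseline hazard $(H/\psi_1)^{\nu_1}$ and log hazard ratios $-\nu_1\bb$. Freeing $(\psi_1,\nu_1)$ adds no distribution to the Cox model, yet it destroys consistency.

Since $H(\tau)<\infty$ under both priors, some mass at infinity is present for every $n$. That is equally true in Theorem~\ref{t:known}, where the mass vanishes in the limit. In Theorem~\ref{t:bad} it persists, and it can be substantial.

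\begin{theorem}[Vague gamma processes]\label{t:vague}
Take (GP) with $A=aA^\circ$, where $A^\circ(0)=0$ and $A^\circ(\tau)=1$, and let $\pi_\nu$ be exponential. For every $\eps>0$ and every sufficiently small fixed $a$,
\[
1-F_{y^*|\z^*}(\tau|\D)\ge e^{-1}-\eps\quad\text{w.h.p.}
\]
at $\z^*=\bm0$. If $\pi(\bb)$ is Gaussian, this holds at every $\z^*$. If in addition $L=1$, the posterior of the log hazard ratios $-\nu_1\bb$ concentrates at zero, whatever their true values.
\end{theorem}

\subsection{Sufficient informativeness for consistency}

\begin{theorem}[Contraction rate]\label{t:good}
Take either prior with $a_0\ge1/2$. There is a constant $C$ such that
\[
\Pi\big\{d_K>n^{-1/2}(\log n)^C\mid\D\big\}\to0\quad\text{in probability.}
\]
\end{theorem}

Together with Theorem~\ref{t:bad}(i), this gives a complete answer for the hyperpriors of Zhong et al.\ (2024).

\begin{corollary}[The threshold]\label{c:half}
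Let $\nu_l\sim\mathrm{Exp}(\rho)$ and $\pi(\bb)\propto1$. Under (GP) or (IS), and for all $(\eta,\zeta,\rho)$, $a$ and $L$, the posterior is consistent if and only if $a_0\ge1/2$.
\end{corollary}

\begin{remark}[Why one half]
The following heuristic guides the proofs. Let $\ell$ be the increase of $\log H$ across an observation, and let $A$ be the gamma shape accumulated below it. Relative to a measure that is neutral to the power $c$, the observation carries the weight
\[
\frac{\ell/2}{\sinh(\ell/2)}\,e^{(1/2-A)\ell}\ \text{ under (GP)},\qquad
\frac{1}{\cosh(\ell/2)}\,e^{(1/2-A)\ell}\ \text{ under (IS)},
\]
the second up to a factor close to one. Passing to $H^c$ multiplies every $\ell$ by $c$. Most of the range of $h_0$ over the sample lies in the lower tail, where $A\approx a_0$. Stretching is therefore rewarded exactly when $a_0<1/2$, until the individual increments reach order one, which takes $c\asymp n$. A related weight appears in the change of variables formula for the Dirichlet process of von Renesse and Sturm (2009).
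\end{remark}

\section{Discussion}\label{s:disc}

Prior informativeness in an unidentified model can decide whether the exact posterior is right, and not only whether it is easy to sample. Below the threshold, a perfectly mixed chain converges to the wrong PPD, and no fixed choice of $(\eta,\zeta,\rho)$ repairs it. For a gamma process with $H(0)=0$, limit theorems obtained with $F$ fixed therefore cannot be averaged over the equivalent error distributions.

There are two simple repairs. One is to take $a_0\ge1/2$, which under (IS) changes a single coefficient and keeps $H(0)=0$. The other is a hyperprior such as $\pi_\nu(x)\propto\exp(-x-x^{-2})$.

Our results concern the gamma process and the saturated spline prior. They do not show that the four-knot implementation of Zhong et al.\ (2024), which is a parametric model, has this defect. We have not determined the limit of the PPD below the threshold, and our lower bound $\delta$ is very small when $a$ is large. Intermediate numbers of knots and censored data are not treated.

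\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical proofs}

Order the data so that $y_1<\dots<y_n$, and take $n$ large. Constants $C$ do not depend on $n$ and may change from line to line. An event is \textit{negligible} if its posterior probability tends to zero in probability.

Put $A_i=A(y_i)$ under (GP) and $A_i=a_0+ai/n$ under (IS), with $A_{n+1}=A_n$. Let $\bar A=a_0+3a$, $\bar\nu=\max_l\nu_l$ and $N=n/\min(A_1,1)$. By (A4), $\log N=o_P(n)$. If $a_0\ge1/2$, then $N\le2n$.

Let $x_i^0=h_0(y_i)$, and let $m_0$ and $M_0$ be the density and distribution of $h_0(y)$. Define
\[
r(x,\z)=\frac{f_0(x-\bb_0^\T\z)}{m_0(x)},\qquad R=\prod_{i=1}^nr(x_i^0,\z_i).
\]
Given the responses, the $\z_i$ are independent with laws $r(x_i^0,\z)P_{\z}(d\z)$. Put $\underline\nu=\min_l\nu_{0l}$, over the components of positive weight. From \eqref{mix} and the boundedness of $\z$,
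\begin{align}\label{tails}
f_0(x-\bb_0^\T\z)\asymp m_0(x)\asymp e^{\underline\nu x}\quad(x\le0),\qquad
m_0(x)\le C\exp(-e^{\underline\nu x}/C)\quad(x\ge0).
\end{align}
Also $m_0\ge M_0(1-M_0)/C$, by \eqref{tails} on the left and because every component hazard diverges on the right. Finally, let $\Psi(x)=C(x+e^{Cx})$ with $C$ large and fixed. Then $|\partial_x\log f_0(x-\bb_0^\T\z)|\le\Psi'(x)$, and hence $|\partial_x\log r|\le2\Psi'$.

\subsection{A common form for the two posteriors}

\begin{lemma}\label{l:rep}
The posterior, augmented with latent variables, is proportional to
\begin{align}\label{M}
d\M=n!\;\Pi(d\bb,dF,dv)\prod_{i=1}^n\phi(\ell_i)e^{-A_i\ell_i}d\ell_i\;\Lambda_i(dx_i)\,f(x_i-\bb^\T\z_i),\qquad \ell_i>0,
\end{align}
with the following ingredients.
\begin{itemize}
\item[(a)] Under $\Pi$, the vector $v_1\le\dots\le v_{n+1}=h(\tau)$ is independent of $(\bb,F)$. The sequence $e^{v_i}$ has independent gamma increments of rate $\eta$, and the shape of $e^{v_i}$ lies in $[A_i,\bar A]$.
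\item[(b)] $\Lambda_i$ is a probability measure determined by, and supported on, the cell $[b_i,b_i+\ell_i]$, where $b_i=v_i-\sum_{j\ge i}\ell_j$. The cells are ordered and do not overlap. Almost surely, $x_i\le h(s)$ if and only if $y_i\le s$.
\item[(c)] $(\ell/2-\ell^2/8)_++(a/n)\log(1-e^{-\ell})\le\log\phi(\ell)\le\min\{\ell/2,\log(1+\ell)\}$. Under (GP), also $\phi(\ell)\ge\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (GP), the ratios $H(s)/H(s')$ over disjoint intervals $(s,s']$ are independent $\mathrm{Beta}\{A(s),A(s')-A(s)\}$ variables, independent of $H(\tau)$. Consequently $h(s)=h(\tau)-\sum_{s'>s}\ell$, where the sum runs over the points $(s',\ell)$ of a Poisson process $\mathcal P$ with intensity
\[
\lambda(ds,d\ell)=e^{-A(s)\ell}(1-e^{-\ell})^{-1}\,dA(s)\,d\ell
\]
(Ferguson, 1974). Given the parameters, a response in $(0,\tau)$ falls on a jump time $s$, with probability $\int_{h(s-)}^{h(s)}f(x-\bb^\T\z)dx$. The law of $n$ distinct responses is thus a sum over distinct points of $\mathcal P$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for $\varphi\ge0$,
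\[
\E\sum_{u_1,\dots,u_n\ \mathrm{distinct}}\varphi(u_1,\dots,u_n,\mathcal P)=\int\E\varphi(u_1,\dots,u_n,\mathcal P\cup\{u_1,\dots,u_n\})\,d\lambda^n.
\]
We cancel $\prod_idA(y_i)$. What remains describes $h$ as a prior draw $h^\circ$ with an extra jump $\ell_i$ at each $y_i$. This is \eqref{M} with $v_i=h^\circ(y_i)$, $\Lambda_i$ uniform, and $\phi(\ell)=\ell/(1-e^{-\ell})$.

Under (IS), put $S_i=\alpha_0+\dots+\alpha_i$ and $\ell_i=\log(S_i/S_{i-1})$. Let $v_1=\dots=v_n=\log S_n$ and $v_{n+1}=\log S_{n+1}$. The $\ell_i$, $i\le n$, are independent of each other and of $v$, with densities proportional to $e^{-A_i\ell}(1-e^{-\ell})^{a/n-1}$. At the $i$th observation $H=(S_{i-1}+S_i)/2$ and $H'\propto\alpha_i$, so that $H'/H\propto2(1-e^{-\ell_i})/(1+e^{-\ell_i})$. This is \eqref{M} with $x_i=h(y_i)$ and $\phi(\ell)=2(1-e^{-\ell})^{a/n}/(1+e^{-\ell})$.

Part (c) follows from $1\le\sinh(x)/x\le\cosh x\le e^{x^2/2}$, $\cosh x\le e^x$ and $e^\ell-1\ge\ell$.
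\end{proof}

Expanding $f$ by \eqref{mix} attaches a label $k_i\in\{1,\dots,L\}$ to each observation, and we include the labels in $\M$. Elementary bounds on gamma densities give, for $x,t\ge0$ and $0<\delta\le1$,
\begin{gather}
\Pi(|\mu_l|>x)+\Pi(v_{n+1}>x)\le Ce^{-x},\qquad \Pi(|v_i|>x)\le Ce^{-\min(A_i,1)x},\label{vtail}\\
\Pi(\max_i|v_i-t|\le\delta)\ge (CN)^{-1}\delta^{\bar A+1}\exp(-\eta e^t).\label{vball}
\end{gather}
For \eqref{vball}, require $v_1\in[t-\delta,t]$ and $e^{v_{n+1}}-e^{v_1}\le\delta$.

\subsection{Lower bounds for the normalizing constant}

Let $Z$ be the total mass of $\M$.

\begin{lemma}\label{l:low}
The following hold w.h.p.
\begin{itemize}
\item[(a)] $\log(Z/R)\ge-(\log n)^C-C\log N$. This remains true when $F$ is fixed at $F_0$.
\item[(b)] In the setting of Theorem~\ref{t:bad}, $\log(Z/R)\ge2\gamma n$ for some $\gamma>0$.
\item[(c)] In the setting of Theorem~\ref{t:vague} with $a\le1$, $\log(Z/R)\ge n\log(1/a)-Cn$, with $C$ free of $a$.
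\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: a general bound.} Write $f_0$ with exactly $L$ positive weights, splitting a component if necessary. Let $1\le c\le n$, $1\le\sigma\le C\log n$ and $\max(1,\max_l\mu_{0l})\le t\le C\log\log n$. We stretch the truth by the factor $c$ about the point $t$. Specifically, let $\Theta$ be the set on which all of
\[
\bb/c-\bb_0,\quad c\nu_l-\nu_{0l},\quad t+(\mu_l-t)/c-\mu_{0l},\quad p_l-p_{0l},\quad v_i-t
\]
have size at most $n^{-2}$. On $\Theta$ we have $-Cct\le\mu_l\le C$, and the prior density of $\mu_l$ is $\zeta\exp(\mu_l-\zeta e^{\mu_l})$. Together with \eqref{vball} this gives
\begin{align}\label{mass}
\log\Pi(\Theta)\ge-C\log N-\eta e^t-Cct,
\end{align}
with $C$ free of $(c,\sigma,t)$. For $c=1$ this needs only (A3), and it also holds with $F$ fixed. For $c>1$ it uses the tail conditions of Theorem~\ref{t:bad}(i).

Substitute $\ell_i=cd_i$, where $d_i=U_{i+1}-U_i$ and $-\sigma<U_1<\dots<U_n<U_{n+1}=t$. The Jacobian is $c^n$. On $\Theta$, the point $t+(x_i-t)/c$ is within $n^{-2}$ of $[U_i,U_{i+1}]$. In the rescaled variables, the logarithm of each term of \eqref{mix} has derivatives bounded by $(\log n)^C$. Hence
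\[
c\,f(x_i-\bb^\T\z_i)\ge m_0(U_i)\,r(U_i,\z_i)\exp\{-n^{-1}-\Psi(U_{i+1})+\Psi(U_i)\}.
\]
Let $q$ be $m_0$ conditioned on $[-\sigma,t]$, and let $\E_U$ treat $U_1,\dots,U_n$ as the order statistics of a sample from $q$. Jensen's inequality yields
\begin{align}\label{basic}
\log\frac ZR\ge\log\Pi(\Theta)-1-\Psi(t)+\Psi(-\sigma)+n\log M_0[-\sigma,t]+\Gamma-W,
\end{align}
where
\[
\Gamma=\E_U\sum_i\{\log\phi(cd_i)-A_icd_i\},\qquad W=\E_U\sum_i\log\frac{r(x_i^0,\z_i)}{r(U_i,\z_i)}.
\]
Each $d_i$ is at least a uniform spacing divided by $\sup q$. So the last term of the lower bound in Lemma~\ref{l:rep}(c) contributes at least $-C\log n$ to $\Gamma$.

\medskip\noindent\textbf{Step 2: part (a).} Take $c=1$, $\sigma=C\log n$ and $t=C\log\log n$, so that $M_0[-\sigma,t]\ge1-n^{-2}$ by \eqref{tails}. Then $\Gamma\ge-C\log n$, and it remains to bound $W$.

W.h.p.\ all $x_i^0$ lie in $[-\sigma,t]$. The $i$th log ratio in $W$ is then bounded in size by $e_i=2\Psi'(t)|x_i^0-U_i|$. Its mean over $\z_i$ is a Kullback--Leibler divergence, which is at most $e_i^2/2$ by Hoeffding's lemma. Given the responses, the mean and variance of $W$ are therefore at most $\sum_i\E_Ue_i^2$.

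The vector $U$ is an independent copy of $(x_i^0)$, conditioned on an event of probability at least $1/2$. Thus $\E\sum_i\E_Ue_i^2\le16\Psi'(t)^2\sum_i\mathrm{var}(x_i^0)$. Since $m_0\ge M_0(1-M_0)/C$, the variable $x_i^0$ is a Lipschitz function of the $i$th logistic order statistic, whose variance is at most $2/i+2/(n+1-i)$. The sum of variances is $O(\log n)$, so $W\le(\log n)^C$ w.h.p.

\medskip\noindent\textbf{Step 3: part (b), case (i).} Choose $u\in(0,1)$ and $a_1<1/2$ such that w.h.p.\ $A_i\le a_1$ for $i\le un$. Fix a large $\sigma$, and set
\[
t=\sqrt\sigma,\qquad\lambda=\sqrt\sigma\,e^{-\underline\nu\sigma},\qquad c=\lambda n.
\]
In this step $C$ is free of $\sigma$. The $u$-quantile $x_q$ of $q$ satisfies $|x_q|\le C$. As $n\to\infty$,
\[
\E_U\sum_{i\le un}d_i\to\sigma+x_q,\qquad\E_U\sum_{i>un}d_i\to t-x_q.
\]
Except with exponentially small probability, the spacings with $i\le un$ lie below $x_q+1$. Two points $x<x'$ belong to the same spacing with probability at most $\exp(-n\int_x^{x'}q)$. Integrating over such pairs gives
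\[
\limsup_n\ n\,\E_U\sum_{i\le un}d_i^2\le2\int_{-\sigma}^{x_q+1}\frac{dx}{q(x)}\le Ce^{\underline\nu\sigma}.
\]
Now apply Lemma~\ref{l:rep}(c), bounding the positive part below by $\ell/2-\ell^2/8$ for $i\le un$ and by $0$ otherwise. Since $\lambda e^{\underline\nu\sigma}=\sqrt\sigma$, w.h.p.
\[
\Gamma/n\ge\lambda\{(1/2-a_1)\sigma-C\sqrt\sigma\}.
\]

Next, $W/n\le2n^{-1}\E_U\sum_i|\Psi(x_i^0)-\Psi(U_i)|$. Both sequences are sorted, so this average is the $1$-Wasserstein distance between two empirical laws. It converges to the distance between the images of $m_0$ and $q$ under $\Psi$. By \eqref{tails}, that distance is at most
\[
\int|\Psi|\,|m_0-q|\le C\sigma e^{-\underline\nu\sigma}=C\lambda\sqrt\sigma.
\]
Finally $\log M_0[-\sigma,t]\ge-C\lambda$, and \eqref{mass} gives $n^{-1}\log\Pi(\Theta)\ge-C\lambda\sqrt\sigma-o_P(1)$. Thus \eqref{basic} becomes
\[
n^{-1}\log(Z/R)\ge\lambda\{(1/2-a_1)\sigma-C\sqrt\sigma\}-o_P(1),
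\]
and the main term is positive for large $\sigma$.

\medskip\noindent\textbf{Step 4: part (b), case (ii).} Fix $T\ge1$. Choose $\eps<1/4$ so small that $\sigma=-M_0^{-1}(\eps)\ge1$ and, with $j_0=\lfloor\eps n\rfloor$, w.h.p.\ $A_{j_0}\le1/T$. In this step $C$ is free of $T$ and $\eps$. Write $f_0$ with $L-1$ components and take $c=1$. Modify $\Theta$ by centering $p_l$ at $(1-\eps)p_{0l}$ for $l<L$, and by requiring $|\mu_L|\le1$ and $1\le j_0T\nu_L\le2$. For fixed $t$, this set has prior mass $e^{-o_P(n)}$.

For $i\le j_0$, restrict $\ell_i$ to $[T,2T]$. The argument of $g$ in the $L$th component then lies in $[-5,1]$, so $f(x_i-\bb^\T\z_i)\ge1/(CnT)$. Also $\int_T^{2T}\phi(\ell)e^{-A_i\ell}d\ell\ge T^2e^{-2}$, and w.h.p.\ $r(x_i^0,\z_i)\le C$ by \eqref{tails}. Together with the factor $n!/(n-j_0)!\ge(n/2)^{j_0}$, these observations contribute at least $(T/C)^{j_0}$ to $Z/R$.

Apply Step 1 to the other $n-j_0$ observations, each with an extra factor $1-\eps$. Their values $x_i^0$ have limiting law $m_0$ conditioned on $[-\sigma,\infty)$. For a large fixed $t$ we therefore have $M_0[-\sigma,t]\ge1-2\eps$ and, by the Wasserstein bound of Step 3, $W\le\eps n$ w.h.p. Hence $\log(Z/R)\ge\eps n(\log T-C)$ w.h.p., and we take $T$ large.

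\medskip\noindent\textbf{Step 5: part (c).} Restrict $\|\bb\|$, $|\mu_l|$ and $|v_i|$ to be at most $1$, and each $\nu_l$ to $[a/n,2a/n]$. This has prior mass $e^{-o_P(n)}$. Restrict each $\ell_i$ to $[1/a,2/a]$. As in Step 4, $f(x_i-\bb^\T\z_i)\ge a/(Cn)$ and each $\ell_i$-integral is at least $e^{-2}a^{-2}$. Thus $Z\ge e^{-o_P(n)}n!\,(Can)^{-n}$. Finally $\log r(x,\z)\le C+|\Psi(x)|$, so $\log R\le Cn$ w.h.p.
\end{proof}

\subsection{Proof of Proposition~\ref{p:proper}}

By (A2), the Paley--Zygmund inequality and the uniform law of large numbers for half-spaces, there is $\kappa>0$ such that w.h.p.
\begin{align}\label{design}
\#\{i:|\bb^\T\z_i|\ge\kappa\|\bb\|\}\ge\kappa n\quad\text{for all }\bb.
\end{align}
Let $V=(1+\bar\nu)(1+\max_l|\mu_l|+\max_i|v_i|+\sum_i\ell_i)$. Since $g(x)\le1$ and $|x|g(x)\le1$,
\[
f(x_i-\bb^\T\z_i)\le V\min(1,|\bb^\T\z_i|^{-1}).
\]
Also $\phi(\ell)e^{-A_i\ell}\le Ne^{-\ell/N}$. If the $\ell_i$ are independent exponentials with mean $N$, then (A3) and \eqref{vtail} give $\E V^n\le N^{Cn}$. So the marginal density of $\bb$ under $\M$ is at most $N^{Cn}\min\{1,(\kappa\|\bb\|)^{-\kappa n}\}$, which is integrable once $\kappa n>p$.\qed

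\medskip
The same bound gives $\M(\|\bb\|>N^{C_1})\le N^{-n}$ for a large constant $C_1$. Since $\E R^{-1}=1$, we have $R\ge1/n$ w.h.p., and Lemma~\ref{l:low}(a) gives $Z\ge e^{-o_P(n)}$. Hence $\{\|\bb\|>N^{C_1}\}$ is negligible.

\subsection{Upper bounds}

Define the \textit{gain} $G=\sum_iG_i$, where $G_i=\log\phi(\ell_i)-(A_i-1/N)\ell_i$, and put $w_i=\log^+(4/A_i)$. Since $1/N\le A_i/4$, Lemma~\ref{l:rep}(c) gives
\begin{align}\label{gain}
G_i\le\min\{\ell_i/2,\log(1+\ell_i)\},\qquad w_i-G_i\ge A_i\ell_i/2.
\end{align}
Let $\Nb$ be the measure obtained by restricting $e^{-G}d\M$ to $\|\bb\|\le N^{C_1}$ and integrating $\z_1,\dots,\z_n$ against $P_{\z}^{\,n}$. For any event $\mathcal B$, the quantity $\Nb(\mathcal B)$ is the conditional mean, given the responses, of $R^{-1}\int_{\mathcal B}e^{-G}d\M$ on this range of $\bb$. By Markov's inequality, for any level $\gamma_n$, w.h.p.
\begin{align}\label{transfer}
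\Pi(\mathcal B,\ G\le\gamma_n\mid\D)\le n\,e^{\gamma_n}(R/Z)\,\Nb(\mathcal B)+o_P(1).
\end{align}
This is a conditional form of the familiar principle that sets of small prior mass have small posterior mass (Ghosal and van der Vaart, 2017).

Given $(\bb,F)$, let $Q$ be the law of $(x,\z,k)$, where $\z\sim P_{\z}$, $k\sim\bm p$ and $\nu_k(x-\bb^\T\z-\mu_k)\sim g$ are independent. For a set $E$, let $n_E=\#\{i:(x_i,\z_i,k_i)\in E\}$. Let $\Pi_N$ be $\Pi$ restricted to $\|\bb\|\le N^{C_1}$; its total mass is at most $N^C$.

\begin{lemma}\label{l:up}
Let $E$, which may depend on $(\bb,F)$, be for each label a union of at most two disjoint convex sets. For $1\le T\le n$ and any event $B$ determined by $(\bb,F,v)$,
\begin{align}\label{tilt}
\int_B\frac{T^{n_E}}{\{1+(T-1)Q(E)\}^n}\,d\Nb\le N^C\,\Pi_N(B)^{1/2}.
\end{align}
In particular, $\Nb$ has total mass at most $N^C$. Moreover, let $\Delta=\sup|n_E/n-Q(E)|$, the supremum being over boxes in $(x,\z)$. Then
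\begin{align}\label{dev}
\Nb(\Delta>\eps)\le N^Ce^{-n\eps^2/C}\qquad(0<\eps\le1).
\end{align}
\end{lemma}

\begin{proof}
Fix $(\bb,F,v)$. Integrating $T^{n_E}$ over covariates and labels leaves
\[
I=n!\int\prod_im(x_i)\,\Lambda_i(dx_i)\,e^{-\ell_i/N}d\ell_i,
\]
where $m$ is the $x$-marginal density of $\{1+(T-1)1_E\}\,dQ$. Marginals of log-concave measures are log-concave (Pr\'ekopa, 1973). By (A2), $m$ is therefore a sum of a bounded number $J$ of unimodal functions $m_j$, each at most $n\bar\nu$.

Let $m_j^\uparrow(x)=\sup_{x'\le x}m_j(x')$. If $b\le x$ and $m_j(x)>m_j(b)$, unimodality gives $m_j(b)=m_j^\uparrow(b)$. Hence, for any $\omega>0$ and $b\le x$,
\[
\frac{m(x)+\omega}{m(b)+\omega}\le1+\sum_j\frac{\{m_j(x)-m_j(b)\}_+}{m_j(b)+\omega}\le\prod_j\frac{m_j^\uparrow(x)+\omega}{m_j^\uparrow(b)+\omega}.
\]
Because $b_i\le x_i\le b_{i+1}$, the product over $i$ telescopes:
\[
\prod_im(x_i)\le(1+n\bar\nu/\omega)^J\prod_i\{m(b_i)+\omega\}.
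\]
On the set $(j-1)N\le\sum_i\ell_i<jN$, all $b_i$ lie in a fixed interval of length $\rho_j=v_{n+1}-v_1+jN$. There we take $\omega=1/(n\rho_j)$. The map $\ell\mapsto b$ has unit Jacobian, and $b_1<\dots<b_n$. Consequently
\[
I\le\Big(\int m+\frac1n\Big)^n\sum_{j\ge1}e^{1-j}(1+n^2\bar\nu\rho_j)^J.
\]
Here $\int m=1+(T-1)Q(E)\ge1$, so the first factor is at most $e(\int m)^n$. By (A3) and \eqref{vtail}, the square of the sum has $\Pi_N$-integral at most $N^C$. The Cauchy--Schwarz inequality gives \eqref{tilt}.

For a box $E$, take $T=e^{4\eps}$. Hoeffding's lemma and \eqref{tilt} give $\Nb\{n_E/n\ge Q(E)+\eps\}\le N^Ce^{-2n\eps^2}$. Consider boxes whose endpoints, open or closed, are infinite or are marginal $Q$-quantiles at the levels $j/n$. There are at most $n^C$ of them, and every box lies in one whose $Q$-mass is larger by at most $2(p+1)/n$. A union bound controls all upper deviations. Lower deviations follow because the complement of a box is a disjoint union of $2(p+1)$ boxes.
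\end{proof}

By Lemma~\ref{l:rep}(b), the count of $\{x\le h(s),\z\in B\}$ equals the observed count of $\{y\le s,\z\in B\}$. Since boxes form a Vapnik--Chervonenkis class,
\begin{align}\label{dK}
d_K(\theta)\le\Delta+O_P(n^{-1/2}),
\end{align}
where the last term depends only on the data.

\subsection{Long cells force a small Weibull shape}

By (A4), $\sum_iw_i\le Cn$ w.h.p. Lemma~\ref{l:low}(a) therefore provides $C_0$ such that w.h.p.
\begin{align}\label{C0}
\textstyle\sum_iw_i-\log(Z/R)\le C_0n.
\end{align}
Since $G\le\sum_iw_i$, inequality \eqref{transfer} shows that
\begin{align}\label{small}
\Nb(\mathcal B)\le N^Ce^{-(C_0+1)n}\quad\Longrightarrow\quad\mathcal B\text{ is negligible.}
\end{align}
Let $n_l$ be the number of indices with label $l$.

\begin{lemma}\label{l:str}
For every $\eps>0$ there is $K$, depending on the prior for $H$ only through $C_0$, such that the following hold outside a negligible event.
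\begin{itemize}
\item[(a)] Each of $\sum_i(w_i-G_i)$, $|\mu_l|$, $h(\tau)$ and $\min(A_i,1)|v_i|$ is at most $Kn$.
\item[(b)] Unless $F$ is fixed, $|p_l-n_l/n|\le\eps$ for all $l$.
\item[(c)] At most $\eps n$ indices are outliers, meaning that $\nu_{k_i}|x_i-\bb^\T\z_i-\mu_{k_i}|>K$.
\item[(d)] For any $u>0$ and $l$, if at least $2\eps n$ indices have $k_i=l$ and $\ell_i\ge u$, then $\nu_l\le K/(un)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For the first quantity, use \eqref{transfer} with $\gamma_n=\sum_iw_i-Kn$. For the others, use \eqref{vtail}, \eqref{tilt} with $T=1$, and \eqref{small}.

(b) We follow Diaconis and Freedman (1990). Given everything else, $\bm p$ has density proportional to $\pi(\bm p)\prod_l(p_l/\hat p_l)^{n_l}$, where $\hat p_l=n_l/n$. Where (b) fails, the product is at most $e^{-2n\eps^2}$ by Pinsker's inequality. It is at least $e^{-n\eps^2}$ on $\{\bm p:p_l\ge e^{-\eps^2}\hat p_l\text{ for all }l\}$, whose prior mass is bounded below uniformly in $\hat{\bm p}$.

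(c) Choose $T$ with $T^\eps=e^{C_0+2}$, and then $K$ so that the outlier set $E$ has $Q(E)\le1/T$. By \eqref{tilt}, $\Nb(n_E>\eps n)\le N^C2^nT^{-\eps n}$. Now apply \eqref{small}.

(d) We first record a property of the data. Let $E_j=\{y\in I_j,\ \bb^\T\z\in I_j'\}$ for $j\le J$, where $\bb$ is arbitrary, the intervals $I_j$ are disjoint, and so are the intervals $I_j'$. Let $P_\otimes$ be the product of the marginals of $P_0$, so that $r=dP_0/dP_\otimes$. The Cauchy--Schwarz inequality gives $\sum_jP_\otimes(E_j)^{1/2}\le1$. Also $\sum_jP_0(E_j,r>T)\le P_0(r>T)$ for any $T$. In each sum, fewer than half of the terms exceed $2/J$ times the bound. Hence
\[
\min_jP_0(E_j)\le4T/J^2+2P_0(r>T)/J\le\eps/(4J),
\]
on choosing first $T$ and then $J$ large. By the uniform law of large numbers, w.h.p.\ every such family has a member containing fewer than $\eps n/(3J)$ observations.

Under the hypothesis of (d), at least $\eps n$ of the indices concerned are not outliers. Split them, in increasing order, into $2J$ consecutive groups of at least $\eps n/(3J)$ indices each. The values $x_i$ in different odd-numbered groups differ by at least $u\eps n/(3J)$, because all cells of an even-numbered group lie between them. If this gap exceeded $2K/\nu_l$, the odd-numbered groups would occupy disjoint intervals of $\bb^\T\z$, as well as of $y$. That contradicts the property above. So $\nu_l\le6JK/(\eps un)$, and we enlarge $K$.
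\end{proof}

We shall use the lemma in the following form. Fix $\gamma>0$. By (A4), for all small $\eps$ we have $\sum_{i\le2L\eps n}w_i<\gamma n/2$ w.h.p. The $w_i$ are nonincreasing, and by \eqref{gain} the indices with $\ell_i<\gamma$ contribute at most $\gamma n/2$ to $G$. So $G>\gamma n$ forces at least $2L\eps n$ indices to have $\ell_i\ge\gamma$. By (d), outside a negligible event,
\begin{align}\label{wide}
G>\gamma n\quad\Longrightarrow\quad n_l\ge2\eps n\ \text{ and }\ \nu_l\le K/(\gamma n)\ \text{ for some }l.
\end{align}

\subsection{Proof of Theorem~\ref{t:known}}

For each constant $C$, the event $\{\min_l\nu_l\le C/n\}$ is eventually empty if $F$ is fixed. Under the tail condition, its prior probability decays faster than any exponential in $n$, so it is negligible by \eqref{tilt} and \eqref{small}. By \eqref{wide}, $\{G>\gamma n\}$ is then negligible for every $\gamma>0$. Combining \eqref{transfer}, \eqref{dev} and Lemma~\ref{l:low}(a) gives
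\[
\Pi(\Delta>\eps\mid\D)\le\exp\{\gamma n+o_P(n)-n\eps^2/C\}+o_P(1).
\]
Take $\gamma<\eps^2/C$ and apply \eqref{dK}.\qed

\subsection{Proof of Theorem~\ref{t:bad}}

Take $\gamma$ from Lemma~\ref{l:low}(b). By \eqref{transfer}, w.h.p.\ $\Pi(G\le\gamma n|\D)\le nN^Ce^{-\gamma n}+o_P(1)$. So the conclusion of \eqref{wide} holds outside a negligible event, and we may assume $(2L+2)\eps<\kappa$. Call a label \textit{frequent} if $n_l\ge2\eps n$. Let $l$ be the frequent label with the smallest shape. Then $\nu_l\le C/n$, and $p_l\ge\eps$ by Lemma~\ref{l:str}(b).

By \eqref{design} and Lemma~\ref{l:str}(c), there is an index $i>\eps n$ that has a frequent label, is not an outlier, and satisfies $|\bb^\T\z_i|\ge\kappa\|\bb\|$. W.h.p.\ $A_j\ge1/C$ for all $j>\eps n$. Lemma~\ref{l:str}(a) and \eqref{gain} then give $|x_i|\le|v_i|+\sum_{j\ge i}\ell_j\le Cn$. Therefore
\[
\kappa\|\bb\|\le|x_i|+|\mu_{k_i}|+K/\nu_{k_i}\le Cn+K/\nu_l,
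\]
so that $\nu_l\|\bb\|\le C$. Also $\nu_l\{h(\tau)-\mu_l\}\le C$ by Lemma~\ref{l:str}(a). Outside a negligible event we conclude that, for all $\z^*$,
\[
1-F\{h(\tau)-\bb^\T\z^*\}\ge p_l\exp\big[-e^{\nu_l\{h(\tau)-\mu_l-\bb^\T\z^*\}}\big]\ge\eps\exp\big\{-e^{C(1+\|\z^*\|)}\big\}.
\]
Taking the posterior mean proves the first claim. Integrating over $P_{\z}$ bounds $d_K$ from below and proves the second.\qed

\subsection{Proof of Theorem~\ref{t:vague}}

For $a\le1$ we have $\sum_iw_i=n\log(4/a)-\sum_i\log A^\circ(y_i)$. By Lemma~\ref{l:low}(c), inequality \eqref{C0} holds with $C_0$ free of $a$. Hence, for a given $\eps$, the constant $K$ of Lemma~\ref{l:str} is also free of $a$. We work outside the negligible event of that lemma.

By \eqref{gain}, an index with $\ell_i<a^{-1/2}$ has $w_i-G_i\ge\frac12\log(1/a)$. By part (a) of the lemma, there are at most $2Kn/\log(1/a)$ such indices, which is below $\eps n$ for small $a$. By parts (b) and (d), every label with $p_l\ge4\eps$ then has $\nu_l\le K\sqrt a/n$. For these labels $\nu_l\{h(\tau)-\mu_l\}\le2K^2\sqrt a$, so
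\[
1-F\{h(\tau)\}\ge(1-4L\eps)\exp\big(-e^{2K^2\sqrt a}\big).
\]
The right side is arbitrarily close to $e^{-1}$ when first $\eps$ and then $a$ are small.

For a Gaussian prior, $\{\|\bb\|>n^{2/3}\}$ is negligible by \eqref{tilt} and \eqref{small}. Thus $\nu_l\|\bb\|\le Kn^{-1/3}$ for the same labels, which proves the remaining claims.\qed

\subsection{Proof of Theorem~\ref{t:good}}

Here every $A_i\ge1/2$. Lemma~\ref{l:rep}(c) gives $G_i\le\ell_i/N$ always, and $G_i\le\log(1+\ell_i)-\ell_i/4\le0$ when $\ell_i\ge10$. Hence $G\le10$. Since $N\le2n$, inequalities \eqref{transfer} and \eqref{dev} and Lemma~\ref{l:low}(a) give, w.h.p.,
\[
\Pi(\Delta>\eps_n\mid\D)\le\exp\{(\log n)^C-n\eps_n^2/C\}+o_P(1).
\]
Take $\eps_n=n^{-1/2}(\log n)^C$ and apply \eqref{dK}.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cuzick, J. (1988). Rank regression. \textit{Ann. Statist.} 16, 1369--1389.
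\item Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. \textit{Ann. Statist.} 14, 68--87.
\item Diaconis, P. and Freedman, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. \textit{Ann. Statist.} 18, 1317--1327.
\item Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. \textit{Ann. Statist.} 2, 615--629.
\item Ferguson, T. S., Phadia, E. G. and Tiwari, R. C. (1992). Bayesian nonparametric inference. In \textit{Current Issues in Statistical Inference: Essays in Honor of D. Basu}, 127--150. IMS.
\item Gelfand, A. E. and Sahu, S. K. (1999). Identifiability, improper priors, and Gibbs sampling for generalized linear models. \textit{J. Amer. Statist. Assoc.} 94, 247--253.
\item Ghosal, S. and van der Vaart, A. (2017). \textit{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
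\item Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \textit{Econometrica} 64, 103--137.
\item Kalbfleisch, J. D. (1978). Non-parametric Bayesian analysis of survival time data. \textit{J. Roy. Statist. Soc. B} 40, 214--221.
\item Kim, Y. (2006). The Bernstein--von Mises theorem for the proportional hazard model. \textit{Ann. Statist.} 34, 1678--1700.
\item Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. \textit{Ann. Statist.} 29, 666--686.
\item Last, G. and Penrose, M. (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.
\item Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.
\item Mallick, B. K. and Walker, S. (2003). A Bayesian semiparametric transformation model incorporating frailties. \textit{J. Statist. Plann. Inference} 112, 159--174.
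\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \textit{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Ramsay, J. O. (1988). Monotone regression splines in action. \textit{Statist. Sci.} 3, 425--441.
\item von Renesse, M.-K. and Sturm, K.-T. (2009). Entropic measure and Wasserstein diffusion. \textit{Ann. Probab.} 37, 1114--1191.
\item Zhong, C., Yang, J., Shen, J., Li, Z. and Liu, C. C. (2024). On MCMC mixing for predictive inference under unidentified transformation models. arXiv:2411.01382.
\end{list}

\end{document}
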